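\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Trim}{\mathrm{Trim}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\Large\bf The Minipatch Complexity of Top-$k$ Feature Ranking\\ in Sparse Models with Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minipatch methods rank the top $k$ of $M$ features by fitting models to $m$ features at a time and combining the resulting ranks. Their guarantees assume that small models tend to order features as the full model does, which can fail under correlation. We determine how many minipatches are needed without this assumption. Consider a regression model with $s$ active components, each involving at most $d$ features, whose normalized design has smallest eigenvalue at least $\mu$ and whose leading importances are $\Delta$ apart. For fixed $d$, the optimal number of minipatches with population-level feedback is
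\[
\Theta\Big((M/m)^d\,\min\big\{s,\ \mu^{-1/2}\ln(1/\Delta)\big\}\Big).
\]
This holds when $\mu\le1/2$, $s\ge6k$, $\Delta$ is polynomially small in $\mu/s$, and both $m$ and $M/m$ exceed a polynomial in $s$, $1/\mu$, $1/\Delta$ and $\ln M$. The upper bound is attained by a new algorithm that sees only the ranks from group Lasso fits and needs no bound on the largest eigenvalue. The lower bound holds even if each minipatch reveals the joint distribution of its features and the response. On the same problems, non-adaptive ensembling and recursive trimming of penalized least squares ranks need the second factor in the \emph{exponent} of $M/m$. The upper bound extends to smooth convex losses with quadratic growth, and to Gaussian linear models in which every fit reuses the same $\mathcal O(s\ln M/(\mu\Delta)^2)$ observations.
\end{abstract}

\section{Introduction}

Many scientific studies end with a short ordered list. A genomics study may measure thousands of genes and then follow up on ten of them, starting with the most important. The measured features are usually dependent, and the importance of each depends on which others are in the model. A feature can look strong because it stands in for an omitted one, or look useless until a partner is included.

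Minipatch methods are attractive for such data because they never fit the full model. \citet{cta} proposed two of them for top-$k$ ranking. RAMP averages the ranks that features receive in random subsets of $m$ out of $M$ features. RAMPART repeats this while halving the pool of candidates. Both are proved correct with $\mathcal O((M^3/m)\ln(kM/\delta))$ minipatches, under assumptions saying that a more important feature tends to receive a better rank in a random minipatch. These assumptions exclude the main effect of dependence, which is that the order within a minipatch can be systematically wrong. Strong correlation, sharper theory and other adaptive sampling schemes are all left as open directions in that paper. Behind them lies one question: can the ranking of the full model be recovered from the rankings of small models that disagree with it, and at what cost?

\subsection{Our Contributions}

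We answer this question for sparse models made of components that each involve at most $d$ features. The importance of a feature is the total size of the components containing it. For linear models this is the absolute coefficient.

First, we introduce RAMPAGE (Ranked Attributions with MiniPatches and an Anchor Grown by Elimination), which uses only the ranks returned by an accurate, $\ell_1$-bounded convex fit. Suppose that the model has $s$ active components, that the objective has curvature $\mu$ around it, and that fits of accuracy $\mathcal O(\varepsilon)$ rank correctly. Then for fixed $d$ and fixed confidence, RAMPAGE finds the top-$k$ ranking with $\mathcal O((M/m)^d\min\{s,\mu^{-1/2}\ln(1/\varepsilon)\})$ minipatches, provided that $m$ and $M/m$ are polynomially large in the problem parameters (Theorem~\ref{thm:upper}). Correlation enters only through $\mu$, so shared factors and large blocks of correlated features are allowed.

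Second, we prove that this rate is optimal up to a constant depending on $d$, for squared loss and polynomially small importance gaps (Theorem~\ref{thm:minimax}). The lower bound lets each minipatch return its entire joint distribution. In this regime, scores, prediction errors and local covariances therefore give at most a constant-factor worst-case advantage over ranks.

Third, we show that no choice of aggregation rule or budget schedule brings RAMP or RAMPART close to this rate. With population least squares or group Lasso ranks, they need $(M/2m)^{\Omega(dK)}$ minipatches on problems where $\mathcal O(K(M/m)^d)$ suffice (Theorem~\ref{thm:trim}). Finally, we verify the assumptions of our upper bound for Gaussian linear models, with no sample splitting (Corollary~\ref{cor:gauss}).

\subsection{Related Works}

\paragraph{Minipatch Ensembles}
Minipatches have been used for feature selection \citep{yao} and for inference on feature importance \citep{gan}. \citet{tian} screen features with iterated random subspaces. The recent LAMPS method of \citet{liu} adapts its sampling probabilities to leave-one-covariate-out scores. Its exact selection guarantees assume independent features and are supplemented by an illustrative analysis of correlated ones. The closest work to ours is \citet{cta}, from which we take the ranking problem and the rank-only interface. We are not aware of earlier matching bounds for this problem under correlation.

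\paragraph{Tournaments and Working Sets}
Fitting groups of features and advancing the winners appears in tournament screening \citep{chenchen} and the subsampling winner algorithm \citep{fansun}. Growing a set of useful variables through small subproblems goes back at least to \citet{clarkson} and underlies fast Lasso solvers \citep{massias}. Fully corrective greedy selection needs $\mathcal O((s/\mu)\ln(1/\varepsilon))$ scans of the features \citep{ssz}. These optimization methods test features using gradients or constraint violations, which a ranking does not provide. Our substitute is a rank-based version of Maurey's sampling argument \citep{pisier}.

\paragraph{Acceleration}
The factor $\mu^{-1/2}$ is familiar from accelerated coordinate descent \citep{nesterov12,leesidford}, whose iterates need not fit in a minipatch. For PageRank objectives, \citet{cui} and \citet{zhou} recently showed that refitting on a growing active set is accelerated without momentum, with a similar minimum of support size and a square root. They use numerical residuals and a matrix with bounded spectrum and a special sign pattern. Our potential argument needs none of these. Our lower bound adapts the tridiagonal quadratic of \citet{nesterov04}. Hiding such a chain at random is a standard device for randomized lower bounds \citep{woodworth}.

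\section{Anchored Feature Importance Ranking}

\subsection{Problem Setup}

Let $P$ be a distribution of features $\mathbf x=(x_1,\dots,x_M)$ and a response $y$. It may be a population or the empirical distribution of a dataset. For every nonempty $u\subseteq[M]$ with $|u|\le d$, fix a finite, possibly empty, vector $\psi_u$ of functions of $\mathbf x_u$, normalized so that $\E_P\,\psi_u\psi_u^\top\preceq I$. We call $(\psi_u)$ the dictionary. A model is a family of coefficient vectors $\theta=(\theta_u)$, called components. Write $\|\theta\|_1=\sum_u\|\theta_u\|$ and $\|\theta\|^2=\sum_u\|\theta_u\|^2$, with Euclidean norms on the right. For $\lambda\ge0$ define
\[
Q(\theta)=f(\theta)+\lambda\|\theta\|_1,\qquad f(\theta)=\E_P\,\mathcal L\Big(y,\sum_u\theta_u^\top\psi_u\Big).
\]
The loss $\mathcal L\ge0$ is convex with a $1$-Lipschitz derivative in its second argument, and we normalize so that $Q(0)\le1$. Squared and logistic losses are examples. The case $d=1$ covers linear and additive models, and $d\ge2$ allows interactions.

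The importance of feature $j$ in a model $\theta$ is
\[
\phi_j(\theta)=\sum_{u\ni j}\|\theta_u\|.
\]
Given a target model $\beta$ and $k<M$, we want its $k$ most important features $\tau_1,\dots,\tau_k$ in order. A model is \emph{supported on} $F\subseteq[M]$ if $\theta_u=0$ whenever $u\not\subseteq F$. Let $V(F)\in[0,1]$ be the infimum of $Q$ over such models, so that $V$ does not increase as $F$ grows. A \emph{minipatch} is one call to a ranking procedure $\cM$ on a set $F$ of at most $m$ features. The procedure fits a model supported on $F$ and returns only the ordering of $F$ by importance.

\subsection{Motivation}

Minipatch ranks can be wrong even without sampling noise. Take the autoregressive simulation of \citet{cta}, in which $\Sigma_{ij}=2^{-|i-j|}$ and $\beta$ is proportional to $(10,9,\dots,1,0,\dots,0)$. The covariances of features $1$ and $4$ with the response are proportional to about $18.0$ and $19.5$. Fix $m$ and let $M$ grow. In a random minipatch containing both, the other features are then nearly uncorrelated with the signal. Population least squares ranks feature $4$ above feature $1$ with probability tending to one, so the rank consistency assumption of that paper fails.

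This bias disappears when the omitted features are present. We therefore keep an \emph{anchor}, a set of features included in every minipatch. We also keep sampling from all $M$ features, because a feature may become useful only after its partners have entered the anchor.

The difficulty is to decide what enters the anchor. Every minipatch has winners, including minipatches of pure noise, and ranks do not say whether a winner matters. There are far too many winners to keep them all. Keeping only winners is also unsafe, since many correlated features with small coefficients can together carry much of a fit. The next two subsections address these problems.

\subsection{Trimming a Minipatch}

Algorithm~\ref{alg:trim} reduces a group $G$ to at most $2r$ features. It keeps the $r$ best-ranked features and a random sample of the rest. The first part retains every feature whose removal would be costly, and the second represents the combined effect of the small coefficients. As a result, the trimmed group fits almost as well as the original (Lemma~\ref{lem:trim}).

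\begin{algorithm}[h]
\caption{$\Trim(A,G)$}\label{alg:trim}
\begin{algorithmic}[1]
\REQUIRE Anchor $A$ and group $G$, each of size at most $m/2$; integer $1\le r\le m$
\STATE Call $\cM$ on $A\cup G$
\STATE $C\gets$ the $r$ best-ranked features of $G\setminus A$ (all of them if there are fewer)
\STATE $C'\gets$ each other feature of $G\setminus A$, independently with probability $r/m$
\RETURN $C\cup C'$ if $|C'|\le r$, and $C$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Growing the Anchor (RAMPAGE)}

Each round of Algorithm~\ref{alg:main} trims $b$ random groups and stores the results in an archive. It then runs a tournament on the whole archive and adds the surviving set to the anchor. Since trimming loses little, the survivor is nearly as useful as the best entrant, although the algorithm never learns which entrant that was. Archived sets are small, so revisiting all of them costs about as much as exploring $b$ new groups.

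\begin{algorithm}[h]
\caption{RAMPAGE}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Ranking procedure $\cM$, minipatch size $m$, rounds $T\ge2$, groups per round $b$
\STATE $A\gets\emptyset$; \ $\mathcal C\gets$ empty list; \ $g\gets\lfloor m/2\rfloor$; \ $r\gets\lfloor m/(4T)\rfloor$
\FOR{$t=1,\dots,T$}
\STATE Draw independent uniform subsets $G_1,\dots,G_b\subseteq[M]$ of size $g$
\STATE Append $\Trim(A,G_1),\dots,\Trim(A,G_b)$ to the archive $\mathcal C$
\STATE $\mathcal W\gets$ a copy of $\mathcal C$
\WHILE{$\mathcal W$ has more than one set}
\STATE Split $\mathcal W$ into $\lceil|\mathcal W|/T\rceil$ batches of at most $T$ sets
\STATE Replace each batch by $\Trim(A,\text{the union of the batch})$
\ENDWHILE
\STATE Add the features of the remaining set to $A$
\ENDFOR
\RETURN the $k$ best-ranked features of $\cM(A)$, in order
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

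We give an upper bound under three assumptions and then turn to lower bounds. None of the assumptions asks a typical minipatch to rank its features correctly.

\begin{assumption}\label{as:growth}
\textbf{Sparse Quadratic Growth.} The target $\beta$ has at most $s$ nonzero components. For some $\mu\in(0,1]$ and $\varepsilon\in(0,1/4]$, every $\theta$ with $Q(\theta)\le1$ satisfies
\[
Q(\theta)\ge Q(\beta)-\varepsilon+\frac\mu2\|\theta-\beta\|^2 .
\]
\end{assumption}

This is a form of the restricted strong convexity used to analyze the Lasso \citep{negahban}. The tolerance $\varepsilon$ absorbs sampling noise and the bias of the penalty. The assumption also ensures that each $V(F)$ is attained.

\begin{assumption}\label{as:stable}
\textbf{Stable Top-$k$ Ranks.} Every $\theta$ with $Q(\theta)\le Q(\beta)+3\varepsilon$ satisfies $\phi_{\tau_1}(\theta)>\dots>\phi_{\tau_k}(\theta)>\phi_j(\theta)$ for all $j\notin\{\tau_1,\dots,\tau_k\}$.
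\end{assumption}

In words, an accurate fit of the full model would give the right answer. In each application below we derive this from a gap between the true importances.

\begin{assumption}\label{as:fit}
\textbf{Approximate Fitting.} On a set $F$, the procedure $\cM$ sorts $F$ by $\phi_j(\tilde\theta)$ for some $\tilde\theta$ supported on $F$ with $Q(\tilde\theta)\le V(F)+\xi$ and $\|\tilde\theta\|_1\le R$. The model $\tilde\theta$ and the breaking of ties may depend arbitrarily on the past.
\end{assumption}

The fit may be stopped early or computed on a subsample of observations, as long as it reaches accuracy $\xi$. If $\lambda>0$ and $\xi\le1$, the norm bound holds automatically with $R=2/\lambda$.

For a failure probability $\delta\in(0,1/2]$, set
\begin{gather*}
\Lambda=\ln\frac3\varepsilon,\qquad K=\min\Big\{s,\frac{\Lambda}{\sqrt\mu}\Big\},\qquad \pi=\frac{\mu}{1024\,ds\Lambda},\qquad D=3+d\log_2M,\\
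T=\Big\lceil\frac{80K}{\pi}\Big\rceil\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad
b=\Big\lceil\pi\binom Md\Big/\binom gd\Big\rceil,\qquad
\xi_0=\frac{\pi\sqrt\mu\,\varepsilon}{16D}.
\end{gather*}
The parameter $\pi$ is, up to a constant, the chance that a given set of $d$ features is sampled together in one round.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:growth}--\ref{as:fit} hold with $\xi\le\xi_0$, and that
\begin{equation}\label{eq:size}
(d^2R^2+2)(8T)^{d+1}/\xi_0\ \le\ m\ \le\ \pi M .
\end{equation}
Then RAMPAGE returns $(\tau_1,\dots,\tau_k)$ with probability at least $1-\delta$. The number of minipatches it uses is at most
\[
650\,\Big(\frac{3M}{m}\Big)^d\min\Big\{s,\frac{\ln(3/\varepsilon)}{\sqrt\mu}\Big\}\Big\lceil\log_2\frac1\delta\Big\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The square root arises because finding an active component $u$ makes two kinds of progress. It lowers the objective by some gain $h(u)$, and it removes $\|\beta_u\|^2$ from the signal still to be found. Either can be small, but $h(u)+\mu\|\beta_u\|^2\ge2\sqrt\mu\,\|\beta_u\|\sqrt{h(u)}$, and by convexity the products $\|\beta_u\|\sqrt{2h(u)}$ sum to at least the remaining error. Rounds are short enough that useful components usually arrive one at a time. Their gains therefore do not overlap, which is why the largest eigenvalue plays no role.

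To state optimality, take the squared loss $\mathcal L(y,t)=(y-t)^2/2$ and a population $P$. Let $\mathcal P$ be the class of dictionaries and distributions such that
\begin{itemize}
\item $\E y^2\le1$, and the Gram matrix of the whole dictionary is at least $\mu I$;
\item the least squares model $\beta$ has at most $s$ nonzero components;
\item consecutive values among the $k+1$ largest $\phi_j(\beta)$ differ by at least $\Delta$.
\end{itemize}
An algorithm knows the dictionary and these parameters, and learns about $P$ only through minipatches. It \emph{solves} $\mathcal P$ if it is correct with probability at least $9/10$ on every member. Define
\[
K_\Delta=\min\Big\{s,\frac{\ln(1/\Delta)}{\sqrt\mu}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Fix $d$. Let $\mu\le1/2$, $s\ge6k$ and $\Delta\le\min\{1/s,(\mu/(56k))^2\}$.
\begin{enumerate}
\item[(i)] There is a polynomial $m_1$ in $s$, $1/\mu$, $1/\Delta$ and $\ln M$ such that, if $m_1\le m\le M/m_1$, then RAMPAGE solves $\mathcal P$ with $\mathcal O(K_\Delta(M/m)^d)$ minipatches. Here $\cM$ minimizes $Q$ exactly, with $\lambda=\mu\Delta/(40s)$.
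\item[(ii)] If $M\ge\max\{s^2m,6ds\}$, then every adaptive randomized algorithm that solves $\mathcal P$ needs a budget of at least $\frac{K_\Delta}{192}\big(\frac{M}{2m}\big)^d$ minipatches. This holds even if a minipatch $F$ returns the joint law of $(\mathbf x_F,y)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. For $d=1$ the hard problems are Gaussian linear models. In all of them, the set of the top $k+1$ features is known in advance. The entire cost comes from ordering two features, whose order is decided by the length of a hidden chain of correlated components. The same problems are much harder for methods that discard features permanently.

\begin{theorem}\label{thm:trim}
Assume the conditions of Theorem~\ref{thm:minimax}(ii). Let $\cM$ minimize $Q$ exactly, for any $\lambda\ge0$, and break ties by feature index. Consider an algorithm that first chooses $B$ minipatches non-adaptively, then selects at most $M/2$ features and confines all further minipatches to them. If it solves $\mathcal P$, then however many further minipatches it uses,
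\[
B\ge\frac1{10}\Big(\frac M{2m}\Big)^{dK_\Delta/16}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:trim}. The theorem covers RAMP and RAMPART with any rule for combining ranks. It is consistent with the guarantees of \citet{cta}, because their assumptions on minipatch ranks do not hold throughout $\mathcal P$.

\section{Theoretical Case Studies}

We now verify the assumptions in two linear settings. In both, $\mathbf x\sim\mathcal N(0,\Sigma)$ with unit variances and $\Sigma\succeq\mu I$. The response is $y=\mathbf x^\top\beta+w$, with independent centered Gaussian noise $w$ and $\E y^2\le1$. The vector $\beta$ is $s$-sparse, and its $k+1$ largest absolute entries are separated by at least $\Delta\le1$. Below, $m_1$ denotes a sufficiently large polynomial in $s$, $1/\mu$, $1/\Delta$ and $\ln(M/\delta)$. Both corollaries are proved in Appendix~\ref{app:cases}.

\subsection{Lasso Ranks from a Single Dataset}

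\begin{corollary}\label{cor:gauss}
Suppose we have $N\ge Cs\ln(M/\delta)/(\mu\Delta)^2$ independent observations $(\mathbf X,\mathbf Y)$, where $C$ is a universal constant. Let $\cM$ rank the absolute coefficients of a minimizer of
\[
\frac1{8N}\|\mathbf Y-\mathbf X_F\theta_F\|^2+\lambda\|\theta_F\|_1,\qquad\lambda=\frac{\mu\Delta}{2^{12}\sqrt s}.
\]
If $m_1\le m\le M/m_1$, then with probability at least $1-2\delta$ RAMPAGE returns the top-$k$ ranking of $\beta$, using
\begin{equation}\label{eq:count}
\mathcal O\Big(\frac Mm\min\Big\{s,\frac1{\sqrt\mu}\ln\frac2{\mu\Delta}\Big\}\ln\frac1\delta\Big)\quad\text{minipatches.}
\end{equation}
\end{corollary}

For constant noise variance, this is the sample size at which the usual $\ell_2$ bound for the full Lasso certifies the ranking. Adaptive reuse of the data costs nothing further, because our assumptions concern the single empirical objective $Q$.

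\subsection{Least Squares Ranks under Structured Correlation}

For some familiar designs no penalty is needed.

\begin{corollary}\label{cor:ols}
Suppose that $\Sigma^{-1}$ is diagonally dominant and that $\cM$ ranks the absolute population least squares coefficients. If $m_1\le m\le M/m_1$, then RAMPAGE returns the top-$k$ ranking with probability at least $1-\delta$, using the number of minipatches in \eqref{eq:count}.
\end{corollary}

This covers first-order autoregressive designs and positively equicorrelated designs. For example, if every pair of features has correlation $1/2$, the condition number of $\Sigma$ is $M+1$, yet $\mathcal O((M/m)\ln(2/\Delta))$ minipatches suffice at fixed confidence.

\section{Discussion}

In the sparse models studied here, ranks from small fits determine the ranking of the full model even when they are systematically biased. In the regime of Theorem~\ref{thm:minimax}, the cost is $K_\Delta$ times the order $(M/m)^d$ needed to see every component once. Reaching this rate requires keeping useful features in the model and continuing to examine features that earlier looked useless.

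Several limitations remain. The minipatch size in \eqref{eq:size} is a large polynomial, far above the values used in practice. We have not optimized it, and we report no experiments. The upper bound concerns convex fits and component norms, so it does not cover impurity scores of trees or attributions of neural networks. For unpenalized least squares it needs the fits to be bounded in $\ell_1$, and we do not know whether this can be dropped. The lower bounds concern population feedback and do not apply to methods that carry raw columns or residual vectors between minipatches. The most useful next step would be to find the smallest $m$ at which the optimal rate can be attained.

\appendix

\section{Proofs}

\subsection{Auxiliary Lemmas}

The smoothness of the loss and the normalization of the dictionary give
\begin{equation}\label{eq:smooth}
f(\theta+z)\le f(\theta)+\langle\nabla f(\theta),z\rangle+\frac12\Big\|\sum_uz_u^\top\psi_u\Big\|_{L^2(P)}^2,\qquad \|z_u^\top\psi_u\|_{L^2(P)}\le\|z_u\|.
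\end{equation}
For a fixed anchor $A$, define the \emph{gain} of a set $F$ by $h(F)=V(A)-V(A\cup F)$. It is nonnegative and nondecreasing in $F$. Let $\mathcal S=\{u:\beta_u\ne0\}$.

\begin{lemma}\label{lem:gain}
For every anchor $A$,
\[
V(A)-Q(\beta)\le\sum_{u\in\mathcal S}\|\beta_u\|\sqrt{2h(u)}.
\]
\end{lemma}

\begin{proof}
Let $\theta$ attain $V(A)$. Put $q=\nabla f(\theta)$ and $v_u=\max\{\|q_u\|-\lambda,0\}$. If $v_u>0$, add $-v_uq_u/\|q_u\|$ to $\theta_u$. By \eqref{eq:smooth}, this changes $Q$ by at most $-v_u\|q_u\|+v_u^2/2+\lambda v_u=-v_u^2/2$. Hence $v_u\le\sqrt{2h(u)}$.

The function $t\mapsto Q(t\theta)$ is minimized at $t=1$, so $\langle q,\theta\rangle=-\lambda\|\theta\|_1$. By convexity,
\[
Q(\beta)\ge f(\theta)+\langle q,\beta-\theta\rangle+\lambda\|\beta\|_1=V(A)+\langle q,\beta\rangle+\lambda\|\beta\|_1\ge V(A)-\sum_{u\in\mathcal S}v_u\|\beta_u\|.\qedhere
\]
\end{proof}

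\begin{lemma}\label{lem:trim}
Under Assumption~\ref{as:fit}, let $\eta=\xi+\frac{d^2R^2}{2r}\big(\frac mr\big)^d+\frac2r$. Conditionally on everything before a call to $\Trim(A,G)$:
\begin{enumerate}
\item[(a)] $\E\,h(\Trim(A,G))\ge h(G)-\eta$;
\item[(b)] every $j\in G\setminus A$ with $h(G)-h(G\setminus\{j\})>2\eta$ belongs to $\Trim(A,G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=A\cup G$ and condition on the fitted model $\tilde\theta$. Let $L$ be the set of features of $G\setminus A$ outside the best $r$. Since $\sum_j\phi_j(\tilde\theta)\le dR$, every $j\in L$ has $\phi_j(\tilde\theta)\le dR/r$.

(a) Put $\zeta_j=(m/r)\mathbf 1\{j\in C'\}$ for $j\in L$, and $\zeta_j=1$ otherwise. Let $\zeta_u=\prod_{j\in u}\zeta_j$ and $\theta'_u=\zeta_u\tilde\theta_u$. Then $\theta'$ is supported on $A\cup C\cup C'$, with $\E\theta'=\tilde\theta$ and $\E\|\theta'\|_1=\|\tilde\theta\|_1$. The covariance of $\zeta_u$ and $\zeta_v$ is $(m/r)^{|u\cap v\cap L|}-1$. Therefore \eqref{eq:smooth} gives
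\[
\E Q(\theta')-Q(\tilde\theta)\le\frac12\Big(\frac mr\Big)^d\sum_{u,v:\,u\cap v\cap L\ne\emptyset}\|\tilde\theta_u\|\|\tilde\theta_v\|
\le\frac12\Big(\frac mr\Big)^d\sum_{j\in L}\phi_j(\tilde\theta)^2\le\frac{d^2R^2}{2r}\Big(\frac mr\Big)^d .
\]
The mean and variance of $|C'|$ are at most $r/2$, so $\Prob(|C'|>r)\le2/r$ by Chebyshev's inequality. Since $V(A\cup\Trim(A,G))\le Q(\theta')+\mathbf 1\{|C'|>r\}$ and $Q(\tilde\theta)\le V(F)+\xi$, part (a) follows.

(b) Let $j\in L$. Form $\theta^{(0)}$ and $\theta^{(2)}$ by multiplying all components of $\tilde\theta$ that contain $j$ by $0$ and by $2$. Their penalties average to that of $\tilde\theta$. By \eqref{eq:smooth},
\[
V(F\setminus\{j\})+V(F)\le Q(\theta^{(0)})+Q(\theta^{(2)})\le2Q(\tilde\theta)+\phi_j(\tilde\theta)^2 .
\]
Thus $h(G)-h(G\setminus\{j\})\le2\xi+(dR/r)^2\le2\eta$. A feature that violates this bound is among the best $r$ and is kept.
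\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Sizes and cost.}
Every trimmed set has at most $2r$ features. The anchor and the union of any batch thus have at most $2rT\le m/2$ features, so all minipatches are admissible.

Let $p_i$ be the probability that a uniform $g$-subset of $[M]$ contains a given set of size $i$, and let $p=p_d$. Then $p_{i+1}\le(g/M)p_i\le(\pi/2)p_i$. Since $b=\lceil\pi/p\rceil$ and $g-d\ge m/3$,
\begin{equation}\label{eq:bp}
\pi\le bp\le2\pi,\qquad bp_{d-1}\ge2,\qquad p\ge(m/3M)^d .
\end{equation}
The archive holds at most $Tb$ sets. The first level of a tournament therefore makes at most $b$ calls, and each later level makes at most $2/3$ as many as the one before. The total number of calls is at most $4Tb+1\le8T\pi/p+1$. As $T\pi\le81K\lceil\log_2(1/\delta)\rceil$, this is within the stated bound.

Since $b\le M^d$, the path from a group to the survivor of a tournament involves at most $D$ calls to $\Trim$. Also $r\ge m/(8T)$, so \eqref{eq:size} gives $\eta\le2\xi_0$. That is,
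\begin{equation}\label{eq:eta}
D\eta\le\pi\sqrt\mu\,\varepsilon/8 .
\end{equation}

\paragraph{Potentials.}
Call $u\in\mathcal S$ \emph{covered} if $u\subseteq A$, or if $u\subseteq A\cup C$ for some archived set $C$. Let $\mathcal U$ be the set of uncovered members of $\mathcal S$. Define
\[
\cE=V(A)-Q(\beta)+2\varepsilon,\qquad\Gamma=\cE+\frac\mu2\sum_{u\in\mathcal U}\|\beta_u\|^2 .
\]
The anchor and archive only grow, so $\cE$, $\Gamma$ and $|\mathcal U|$ never increase. Assumption~\ref{as:growth}, applied to a model attaining $V(A)$, gives
\begin{equation}\label{eq:pot}
\cE\ge\varepsilon+\frac\mu2\sum_{u\not\subseteq A}\|\beta_u\|^2,\qquad\text{and hence}\qquad\varepsilon\le\cE\le\Gamma\le2\cE\le3 .
\end{equation}
If $\cE\le4\varepsilon$ at the end, then the final fit has $Q(\tilde\theta)\le Q(\beta)+2\varepsilon+\xi\le Q(\beta)+3\varepsilon$. By Assumption~\ref{as:stable}, the features $\tau_1,\dots,\tau_k$ then lie in $A$ and are returned in order. It remains to show that $\cE$ falls to $4\varepsilon$.

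\paragraph{One round.}
Condition on the past at the start of a round with $\cE>4\varepsilon$. Primes denote values at the end of the round, and gains refer to the current anchor. Let $H$ be the largest gain among the previously archived sets and the new groups $G_1,\dots,G_b$. Condition on the groups and follow a set attaining $H$ through the round. Taking unions does not reduce its gain, and each trim loses at most $\eta$ in expectation by Lemma~\ref{lem:trim}(a). With \eqref{eq:eta}, this yields
\begin{equation}\label{eq:progress}
\E[\cE-\cE']\ge\E H-D\eta\ge\E H-\pi\sqrt\mu\,\cE/32 .
\end{equation}

Let $\kappa=\mu\cE/(64s)$, and note that $\kappa\ge4\eta$ by \eqref{eq:eta}. Let $\mathcal H=\{u\in\mathcal S:h(u)>\kappa\}$. Components contained in $A$ have zero gain, so the Cauchy--Schwarz inequality and \eqref{eq:pot} give
\[
\sum_{u\in\mathcal S\setminus\mathcal H}\|\beta_u\|\sqrt{2h(u)}\le\sqrt{2\kappa}\sqrt{2s\cE/\mu}=\cE/4 .
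\]
Since $V(A)-Q(\beta)\ge\cE/2$, Lemma~\ref{lem:gain} implies
\begin{equation}\label{eq:heavy}
\sum_{u\in\mathcal H}\|\beta_u\|\sqrt{2h(u)}\ge\cE/4 .
\end{equation}
In particular $\mathcal H$ is not empty. We distinguish two cases.

\medskip\noindent\emph{Case 1: $\E H\ge\kappa/(8d)$.} We have $\kappa/(8d)=2\pi\Lambda\cE$, so \eqref{eq:progress} gives
\begin{equation}\label{eq:case1}
\E[\Gamma-\Gamma']\ge\E[\cE-\cE']\ge\pi\Lambda\cE\ge\pi\Gamma/2 .
\end{equation}

\medskip\noindent\emph{Case 2: $\E H<\kappa/(8d)$.} Let $G$ denote a uniform $g$-subset, and let $v$ be any set of fewer than $d$ features. By \eqref{eq:bp}, some $G_i$ contains $v$ with probability at least $1/2$. Given this event, the first such group has the law of $G$ conditioned on $G\supseteq v$. Consequently
\begin{equation}\label{eq:context}
\E[h(G)\mid G\supseteq v]\le2\,\E H<\kappa/(4d).
\end{equation}
It follows that every $u\in\mathcal H$ has exactly $d$ features. Every $u\in\mathcal H$ is also uncovered, since otherwise $H\ge h(u)>\kappa$ surely.

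We first bound $\E H$ from below. For $u\in\mathcal H$, let $E_u$ be the event that some $G_i$ contains $u$. Then $\Prob(E_u)\ge bp(1-bp/2)\ge bp(1-\pi)$. Distinct $u,u'\in\mathcal H$ have $|u\cup u'|\ge d+1$, so
\[
\Prob(E_u\cap E_{u'})\le bp_{d+1}+(bp)^2\le3\pi\,bp .
\]
Thus $E_u$ is the only one of these events to occur with probability at least $bp(1-3s\pi)\ge\pi/2$. These outcomes are disjoint for different $u$, and $H\ge h(u)$ on $E_u$. Hence
\begin{equation}\label{eq:sum}
\E H\ge\frac\pi2\sum_{u\in\mathcal H}h(u).
\end{equation}

We next show that each $u\in\mathcal H$ has a fair chance of becoming covered. Fix $j\in u$, and draw $G$ conditioned on containing $u\setminus\{j\}$. Delete $j$ if it is present, and otherwise delete a uniform element of $G\setminus u$. By symmetry, the result has the law of $G\setminus\{j\}$ given $G\supseteq u$. Since $h$ is nondecreasing, \eqref{eq:context} gives
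\[
\E[h(G\setminus\{j\})\mid G\supseteq u]<\kappa/(4d).
\]
By Markov's inequality and a union bound, given $G\supseteq u$, with probability at least $1/2$ we have $h(G\setminus\{j\})<\kappa/2$ for all $j\in u$. On this event $h(G)-h(G\setminus\{j\})>\kappa/2\ge2\eta$ for all $j\in u$, so $u\subseteq A\cup\Trim(A,G)$ by Lemma~\ref{lem:trim}(b). Applying this to the first group that contains $u$,
\begin{equation}\label{eq:cover}
\Prob(u\notin\mathcal U')\ge\Prob(E_u)/2\ge\pi/4 .
\end{equation}

Combine \eqref{eq:progress}, \eqref{eq:sum} and \eqref{eq:cover}, and then use the arithmetic--geometric mean inequality and \eqref{eq:heavy}:
\begin{align}
\E[\Gamma-\Gamma']&\ge\sum_{u\in\mathcal H}\Big(\frac\pi2h(u)+\frac{\pi\mu}8\|\beta_u\|^2\Big)-\frac{\pi\sqrt\mu\,\cE}{32}\notag\\
&\ge\frac{\pi\sqrt\mu}2\sum_{u\in\mathcal H}\|\beta_u\|\sqrt{h(u)}-\frac{\pi\sqrt\mu\,\cE}{32}
\ \ge\ \Big(\frac1{8\sqrt2}-\frac1{32}\Big)\pi\sqrt\mu\,\cE\ \ge\ \frac{\pi\sqrt\mu}{40}\,\Gamma .\label{eq:case2}
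\end{align}

\paragraph{Number of rounds.}
By \eqref{eq:pot},
\[
\Psi_1=\ln(\Gamma/\varepsilon)\in[0,\Lambda],\qquad\Psi_2=|\mathcal U|+\Lambda^{-1}\ln(\cE/\varepsilon)\in[0,2s].
\]
Consider a round that starts with $\cE>4\varepsilon$, and use $-\ln t\ge1-t$. By \eqref{eq:case1} and \eqref{eq:case2}, $\Psi_1$ falls by at least $\pi\sqrt\mu/40$ in expectation. By \eqref{eq:case1} in Case 1 and \eqref{eq:cover} in Case 2, $\Psi_2$ falls by at least $\pi/4$ in expectation. From any state, the expected number of further such rounds is therefore at most
\[
\min\Big\{\frac{40\Lambda}{\pi\sqrt\mu},\frac{8s}\pi\Big\}\le\frac{40K}\pi .
\]
By Markov's inequality, each stretch of $\lceil80K/\pi\rceil$ rounds ends with $\cE\le4\varepsilon$ with conditional probability at least $1/2$. There are $\lceil\log_2(1/\delta)\rceil$ stretches, which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

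\paragraph{Upper bound.}
Let $z=\theta-\beta$. Sparsity gives $\|\theta\|_1-\|\beta\|_1\ge\|z\|_1-2\sqrt s\|z\|$. Since $\beta$ minimizes $f$,
\[
Q(\theta)-Q(\beta)\ge\frac\mu2\|z\|^2+\lambda\|z\|_1-2\lambda\sqrt s\|z\|\ge\frac\mu4\|z\|^2+\lambda\|z\|_1-\varepsilon,
\qquad\varepsilon=\frac{4\lambda^2s}\mu=\frac{\mu\Delta^2}{400s}.
\]
So Assumption~\ref{as:growth} holds with curvature $\mu/2$. If $Q(\theta)\le Q(\beta)+3\varepsilon$, then $|\phi_j(\theta)-\phi_j(\beta)|\le\|z\|_1\le4\varepsilon/\lambda=2\Delta/5$ for all $j$. This gives Assumption~\ref{as:stable}. Assumption~\ref{as:fit} holds with $\xi=0$ and $R=1/\lambda$. The hypothesis on $\Delta$ implies $\ln(3/\varepsilon)=\mathcal O(\ln(1/\Delta))$, so Theorem~\ref{thm:upper} proves (i).

\paragraph{The hard problems.}
Set
\[
\ell=\Big\lfloor\min\Big\{\frac s2,\frac{\ln(1/\Delta)}{8\sqrt\mu}\Big\}\Big\rfloor,\qquad a=\frac{1-\mu}2\in\Big[\frac14,\frac12\Big).
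\]
The hypotheses give $\ell\ge1$, and hence $\ell\ge K_\Delta/16$. Let $Z_0,\dots,Z_{\ell+1}$ be jointly Gaussian with mean zero, unit variances, covariance $a$ between neighbors, and zero covariance otherwise.

Define $\rho\in[1/4,1)$ by $a=\rho/(1+\rho^2)$. The coefficients of the regression of $Z_0$ on $Z_1,\dots,Z_n$ are
\[
\gamma^{(n)}_i=(-1)^{i-1}\frac{\rho^i-\rho^{2n+2-i}}{1-\rho^{2n+2}},\qquad|\gamma_i^{(n)}|\le\rho^i<1 .
\]
Indeed, these solve the normal equations $a\gamma_{i-1}+\gamma_i+a\gamma_{i+1}=0$ with $\gamma_0=-1$ and $\gamma_{n+1}=0$. Write $c_n=\gamma_1^{(n)}\in(0,1)$. We have $(1-\rho)^2=\mu(1+\rho^2)\ge\mu$ and $\ln(1/\rho)\le(1-\rho)/\sqrt\rho=\sqrt{\mu/a}\le2\sqrt\mu$. Therefore
\begin{equation}\label{eq:gap}
c_{\ell+1}-c_\ell=\frac{\rho^{2\ell+1}(1-\rho^2)^2}{(1-\rho^{2\ell+2})(1-\rho^{2\ell+4})}\ge\frac\mu4e^{-4\ell\sqrt\mu}\ge\frac{\mu\sqrt\Delta}4 .
\end{equation}

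The features take values in $\mathbb R/\mathbb Z$. With $\Phi$ the standard normal distribution function, the dictionary is
\[
\psi_u=\Phi^{-1}\Big(\sum_{j\in u}x_j\bmod1\Big).
\]
Let $J_1=\{1\}\cup\{k+2,\dots,k+d\}$, and let $J_2,\dots,J_{\ell+1}$ be disjoint $d$-subsets of $[M]\setminus[k+d]$. For $1\le n\le\ell+1$, define a distribution $P_n$ as follows, and call $J_1,\dots,J_n$ its \emph{blocks}. Given the $Z_i$, draw the features of each block $J_i$ uniformly subject to $\sum_{j\in J_i}x_j=\Phi(Z_i)$, independently across blocks. All other features are independent and uniform. Thus $\psi_{J_i}=Z_i$ for $i\le n$. The response is
\[
y=\frac1{7\sqrt k}\Big(Z_0+\sum_{j=1}^{k+1}\alpha_j\psi_{\{j\}}\Big),\qquad
\alpha_1=2,\quad\alpha_2=2+\frac{c_\ell+c_{\ell+1}}2,\quad\alpha_j=3+\frac{j-2}k\ \ (j\ge3).
\]
For $d=1$ this is a Gaussian linear model in the variables $\psi_{\{j\}}$.

\begin{lemma}\label{lem:instance}
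Both $P_\ell$ and $P_{\ell+1}$ belong to $\mathcal P$. The $k$-th most important feature is $2$ under $P_\ell$ and $1$ under $P_{\ell+1}$.
\end{lemma}

\begin{proof}
Write $\chi(t)=\exp(2\boldsymbol{\pi}\mathrm it)$, where $\boldsymbol\pi$ is the circle constant. For $\mathbf t\in\mathbb Z^M$, the conditional mean of $\chi(\mathbf t^\top\mathbf x)$ given the $Z_i$ vanishes unless $\mathbf t$ is constant on each block and zero elsewhere. In that case it equals $\prod_i\chi(t_i\Phi(Z_i))$, where $t_i$ is the value on $J_i$. In particular, if $u$ is not a block, then $\psi_u$ is standard normal and independent of the vector of all $Z_i$.

Now let $u\ne v$ be non-blocks. Expand $\Phi^{-1}(t)=\sum_{q\ne0}\omega_q\chi(qt)$ in $L^2(0,1)$, where $\sum_q|\omega_q|^2=1$. The pair of frequencies $(q,q')$ contributes to $\E\psi_u\psi_v$ only if the nonzero vector $q\mathbf 1_u+q'\mathbf 1_v$ is supported on one or two blocks and is constant on each. One block, or two non-neighboring blocks, contribute zero, since each $\Phi(Z_i)$ is uniform and non-neighbors are independent. So $u$ and $v$ must partition some $J_i\cup J_{i+1}$. Both then meet $J_i$, which forces $q=q'$. Moreover $u$ determines $i$ and $v$.

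The inequality of \citet{gebelein} states that $|\E f_1(Z)f_2(Z')|\le a\|f_1(Z)\|_2\|f_2(Z')\|_2$ for centered square-integrable functions of a standard normal pair with correlation $a$. It holds for complex functions as well, by Hermite expansion. It gives $|\E\psi_u\psi_v|\le a\sum_q|\omega_q|^2=a$. Each row of the Gram matrix thus has diagonal entry $1$ and at most two other nonzero entries, each at most $a$ in absolute value. Its smallest eigenvalue is at least $1-2a=\mu$.

The variables $\psi_{\{1\}},\dots,\psi_{\{k+1\}}$ are independent and $\alpha_j\le4$, so $\|y\|_2\le(1+4\sqrt{k+1})/(7\sqrt k)\le1$. The residual $Z_0-\sum_i\gamma_i^{(n)}Z_i$ is independent of $\mathbf x$. Hence $\beta$ is obtained by replacing $Z_0$ by its regression in the formula for $y$, and it has at most $\ell+k+2\le s$ nonzero components. Multiplied by $7\sqrt k$, the importances are $2+c_n$ for feature $1$, $\alpha_j$ for $2\le j\le k+1$, and less than $1$ otherwise. Features $3,\dots,k+1$ take the first $k-1$ places, and features $1$ and $2$ take the next two in the stated order. By \eqref{eq:gap}, the gaps are at least $\min\{1/k,\mu\sqrt\Delta/8\}/(7\sqrt k)\ge\Delta$.
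\end{proof}

\paragraph{Lower bound.}
Draw $J_2,\dots,J_{\ell+1}$ uniformly at random, and fix the algorithm's own randomness. Together with $[k+d]$, these sets occupy at most $ds\le M/6$ features. Put $\bar p=(2m/M)^d$. Given $J_1,\dots,J_i$, a fixed set of at most $m$ features contains $t$ specified later blocks with probability at most $\bar p^{\,t}$. Suppose that the algorithm has a budget of $B\le\ell/(12\bar p)$ minipatches.

Run it against the following simulator, which keeps a \emph{frontier} $i$, initially $1$. On a minipatch $F$, if $i\le\ell$ and $J_{i+1}\subseteq F$, the simulator increases $i$ by one. It then returns the law of $(\mathbf x_F,y)$ under $P_i$. We let the algorithm stop on any sequence of answers for which it is undefined. Call a minipatch \emph{lucky} if it contains $J_t\cup J_{t+1}$ for some $t$ larger than the frontier at the time it is submitted.

Suppose that no minipatch is lucky and that the frontier stays at most $\ell$. We claim that every answer is then correct under both $P_\ell$ and $P_{\ell+1}$. Let $i$ be the frontier after the update for $F$. Then $J_{i+1}\not\subseteq F$, and $F$ contains no two neighboring blocks beyond $J_i$. The pair $(\mathbf x_F,y)$ is a function of $(\mathbf x_{F\cup[k+d]},Z_0)$. In this vector, the features of a partly contained block are independent uniforms, independent of the rest. The same holds for a block $J_t\subseteq F$ with $t>i$, because neither of its neighbors is contained in $F$. The law is therefore the one under $P_i$, which proves the claim.

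To bound the two exceptional events, consider the run in which the frontier is forbidden to exceed $i$. Its minipatches depend only on $J_1,\dots,J_i$. They include all minipatches that the simulated run submits while its frontier is at most $i$. Taking $i=t-1$ and summing over $2\le t\le\ell$,
\[
\Prob(\text{some minipatch is lucky})\le\ell B\bar p^{\,2}\le\frac{\ell^2\bar p}{12}\le\frac1{24},
\]
where we used $\ell\le s/2$ and $\bar p\le2/s^2$.

Next let $w_i$ be the number of minipatches submitted at frontier $i$, with $w_i=\infty$ if the frontier never passes $i$. The variables $w_1,\dots,w_{i-1}$ are determined by $J_1,\dots,J_i$, and the same comparison gives $\Prob(w_i\le t\mid J_1,\dots,J_i)\le t\bar p$ for all $t\ge0$. So, conditionally on its predecessors, each $\bar pw_i$ stochastically dominates a uniform variable on $[0,1]$. A sum of $\ell$ independent uniforms is at most $x$ with probability at most $x^\ell/\ell!$. Hence
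\[
\Prob(\text{the frontier reaches }\ell+1)\le\Prob\Big(\sum_{i=1}^\ell w_i\le B\Big)\le\frac{(B\bar p)^\ell}{\ell!}\le\Big(\frac e{12}\Big)^\ell<\frac14 .
\]

With probability at least $1/2$, the algorithm thus gives the same output under $P_\ell$ and $P_{\ell+1}$. By Lemma~\ref{lem:instance}, that output is wrong for at least one of them. Averaging over the blocks, the two distributions and the algorithm's randomness, some member of $\mathcal P$ has error probability at least $1/4$. Solving $\mathcal P$ therefore requires $B>\ell/(12\bar p)\ge\frac{K_\Delta}{192}(M/2m)^d$.\qed

\subsection{Proof of Theorem~\ref{thm:trim}}\label{app:trim}

We use the same random problems. Suppose that $F$ does not contain $J_i$ for some $2\le i\le\ell+1$. Divide the components available on $F$ into two classes. The first consists of those among $J_1,\dots,J_{i-1}$ and $\{1\},\dots,\{k+1\}$, and the second consists of the rest. By the covariance calculation in Lemma~\ref{lem:instance}, the second class is uncorrelated with the first class and with $y$. The unique minimizer of $Q$ on $F$ therefore vanishes on the second class. The covariances of the first class and $y$ are the same under $P_\ell$ and $P_{\ell+1}$. Hence $\cM(F)$ is the same under both distributions unless $F\supseteq J_2\cup\dots\cup J_{\ell+1}$.

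Suppose that $B\bar p^{\,\ell}\le1/10$. Then with probability at least $9/10$, no first-stage minipatch contains this union. Under $P_\ell$, the selected features depend only on $J_1,\dots,J_\ell$ and the algorithm's randomness. They contain $J_{\ell+1}$ with probability at most $(M/2)/(5M/6)=3/5$. So with probability at least $3/10$, the two runs agree in the first stage and select a set that does not contain $J_{\ell+1}$. They then agree on every later minipatch and give the same output. As before, some member of $\mathcal P$ has error probability at least $3/20>1/10$. Solving $\mathcal P$ therefore requires $B>\frac1{10}(M/2m)^{d\ell}$, and $\ell\ge K_\Delta/16$.\qed

\subsection{Proofs of Corollaries~\ref{cor:gauss} and~\ref{cor:ols}}\label{app:cases}

In both settings $\mu\|\beta\|^2\le\E y^2\le1$, so $\|\beta\|_1\le\sqrt{s/\mu}$.

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Take $P$ to be the empirical distribution, $\psi_{\{j\}}=x_j/2$, and $\mathcal L(y,t)=(y/2-t)^2/2$. Theorem~1 of \citet{rwy} states that for independent $\mathcal N(0,\Sigma)$ rows with unit variances, with probability at least $1-c'e^{-cN}$,
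\begin{equation}\label{eq:rwy}
\frac{\|\mathbf Xz\|}{\sqrt N}\ge\frac14\|\Sigma^{1/2}z\|-9\sqrt{\frac{\ln M}N}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^M,
\end{equation}
where $c,c'>0$ are universal. Let $\mathbf w$ be the noise vector. For large $C$ we have $N\ge61\ln M/\lambda^2$. By Gaussian and chi-squared tail bounds, with probability at least $1-\delta$ we also have \eqref{eq:rwy} together with
\[
\max_j\|\mathbf X_j\|^2\le4N,\qquad\|\mathbf Y\|^2\le8N,\qquad\frac{\|\mathbf X^\top\mathbf w\|_\infty}{4N}\le\frac\lambda2 .
\]
Fix such data. The first two bounds are the normalizations of our setup.

Let $Q(\theta)\le2$, and put $z=\theta-\beta$ and $W=\|\mathbf Xz\|^2/(8N)+\lambda\|z\|_1/2$. The noise bound and sparsity give $Q(\theta)-Q(\beta)\ge W-2\lambda\sqrt s\|z\|$. Also $\lambda\|z\|_1\le2+\lambda\|\beta\|_1\le3$, so \eqref{eq:rwy} implies
\[
\frac{\mu}{16}\|z\|^2\le\frac{2\|\mathbf Xz\|^2}N+\frac{162\ln M}N\|z\|_1^2\le16W .
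\]
Therefore
\[
Q(\theta)-Q(\beta)\ge\frac\mu{256}\|z\|^2-2\lambda\sqrt s\|z\|\ge\frac\mu{512}\|z\|^2-\varepsilon,\qquad\varepsilon=\frac{512\lambda^2s}\mu=\frac{\mu\Delta^2}{2^{15}} .
\]
This is Assumption~\ref{as:growth} with curvature $\mu/256$. Taking $\theta=0$ shows that $Q(\beta)+3\varepsilon\le2$. The last display therefore applies whenever $Q(\theta)\le Q(\beta)+3\varepsilon$, and it gives $\|z\|\le\Delta/4$. This proves Assumption~\ref{as:stable}. Assumption~\ref{as:fit} holds with $\xi=0$ and $R=1/\lambda$. Now apply Theorem~\ref{thm:upper} conditionally on the data.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ols}]
With $\psi_{\{j\}}=x_j$ and $\lambda=0$, we have $Q(\theta)-Q(\beta)\ge\mu\|\theta-\beta\|^2/2$. Assumptions~\ref{as:growth} and~\ref{as:stable} follow with $\varepsilon=\mu\Delta^2/96$.

For $j\notin F$, the precision matrix $\Omega$ of $\mathbf x_{F\cup\{j\}}$ is a Schur complement of $\Sigma^{-1}$. Gaussian elimination preserves diagonal dominance, so $\Omega$ is diagonally dominant. The coefficients $-\Omega_{ji}/\Omega_{jj}$ of the regression of $x_j$ on $\mathbf x_F$ thus have $\ell_1$ norm at most one. The same is trivially true for $j\in F$. By linearity, the regression of $y$ on $\mathbf x_F$ has $\ell_1$ norm at most $\|\beta\|_1$. So Assumption~\ref{as:fit} holds with $\xi=0$ and $R=\sqrt{s/\mu}$, and Theorem~\ref{thm:upper} applies.
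\end{proof}

\end{document}
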